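# A Sharp Transition Between Motion Coherence and Minimal Mapping in Random-Dot Displays

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille and Grzywacz related their motion coherence theory to minimal mapping in two limits, in which the range σ of the interaction vanishes or the strength λ of the smoothing diverges. We determine what the theory computes before these limits are reached. We consider $N$ independent uniform dots in a square, moved without noise by a fixed smooth diffeomorphism. The range σ shrinks polynomially with $N$ but stays well above the dot spacing (for example, $\sigma=N^{-b}$ with $0<b<1/2$). The global minimizers are then governed by one number, $\log(N\sigma^2)/(2\pi\lambda)$.

If this number tends to a finite limit θ, the theory converges to minimal mapping with squared distances, plus a fee of θ times the Jacobian for each departure from the true motion. There is also an explicit threshold, which measures how far the motion is from being a minimal mapping. Strictly below it, a positive fraction of the dots is mismatched. Strictly above it, every dot is matched correctly, provided that the motion vanishes outside the square and $\lambda\ge1/N$. Both statements hold with probability tending to one.

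## 1 Introduction

When two frames of dots are shown in succession, the visual system must decide which dot went where. Ullman's minimal mapping theory [1] favors short displacements. The motion coherence theory of Yuille and Grzywacz [2] favors displacements that can be fitted by a slow and smooth velocity field. The same smoothness term underlies the coherent point drift method of registration [3].

The theorem in section 4.1 of [2] connects the two theories. It eliminates the velocity field and identifies minimal mapping as the limit $\sigma\to0$ or $\lambda\to\infty$, with the display held fixed. It does not say where the theories part company, what is computed in between, or when the computed correspondence is the true one.

To our knowledge, later work has left these questions open. It treats algorithms for such cost functions (for example, [3–5]), or recovery by minimal mapping itself [6, 7]. The closest recovery result is that of Slawski and Sen [6], who require the motion to be the gradient of a convex function. This excludes, for instance, every vortex.

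In this paper, we answer the three questions for dense random-dot displays that are noise free and large compared with σ. Theorem 1 identifies a one-parameter family of limiting theories, of which minimal mapping is an endpoint. Theorem 2 gives the threshold for recovering the entire correspondence, with its exact constant, for smooth motions confined to the display. No convexity is assumed.

The mechanism comes from random matching. Two independent samples of $N$ uniform points in a unit square can be matched at a total squared distance of order $\log N$ [8]. The coefficient $1/(2\pi)$ was predicted in [9], proved by Ambrosio, Stra, and Trevisan [10], and extended to nonuniform densities in [11]. We use the linearization method of [9, 10]. Those theorems do not apply directly, because our two frames are dependent and the velocity field is fitted to the data. The main new step is a lower bound that holds for all the relevant fields at once, with an error proportional to the cost itself. It therefore excludes even small patches of false motion.

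The paper is arranged as follows. Section 2 describes the theory and the displays. Section 3 compares the theory with minimal mapping, and section 4 gives the threshold. Section 5 works out the example of a vortex, and section 6 discusses the scope of the results. The longer arguments are in the appendices.

## 2 The Theory

Let the frames contain the points $x_1,\dots,x_N$ and $y_1,\dots,y_N$ of the plane. As in the proof in [2], each feature makes exactly one match. A correspondence is thus a permutation $a$, with displacements $d_i=y_{a(i)}-x_i$. The theory minimizes

$$E(a,v)=\sum_i|v(x_i)-d_i|^2+\lambda\|v\|_\sigma^2\tag{1}$$

over $a$ and the velocity field $v$. With $c_m=\sigma^{2m}/(m!2^m)$, the smoothness term is

$$\|v\|_\sigma^2=\sum_{m\ge0}c_m\int|D^mv|^2=\frac1{(2\pi)^2}\int e^{\sigma^2|\xi|^2/2}|\hat v(\xi)|^2d\xi.\tag{2}$$

Its reproducing kernel is a Gaussian. Put $G_{ij}=(2\pi\sigma^2)^{-1}e^{-|x_i-x_j|^2/2\sigma^2}$. Eliminating $v$, as in [2], gives

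$$E(a)=\min_vE(a,v)=\lambda\sum_{i,j}[(\lambda+G)^{-1}]_{ij}\,d_i\cdot d_j.\tag{3}$$

If κ is the largest eigenvalue of $G$, the reproducing property and (3) give

$$\sum_i|v(x_i)|^2\le\kappa\|v\|_\sigma^2,\qquad E(a)\ge\frac\lambda{\lambda+\kappa}\sum_i|d_i|^2.\tag{4}$$

### 2.1 The Limits for a Fixed Display

Let $g=1/(2\pi\sigma^2)$ and $g'=\max_i\sum_{j\ne i}G_{ij}$. The eigenvalues of $G$ lie within $g'$ of $g$. For fixed distinct points, $g'/(\lambda+g)\to0$ as $\sigma\to0$ or $\lambda\to\infty$. Hence $(\lambda+g)E(a)/\lambda\to\sum_i|d_i|^2$.

(Equation (25) of [2] has $(\sum_i|d_i|)^2$ instead, and the difference matters. For the frames $\{(0,0),(4,3)\}$ and $\{(4,3),(8,0)\}$, the two correspondences have total lengths 10 and 8, but total squared lengths 50 and 64. From now on, minimal mapping refers to squared distances.)

In the dense displays considered below, $g'\approx N$ and $g\ll N$. This argument then requires $\lambda\gg N$. We shall see that the transition actually occurs when λ is only logarithmic in $N$.

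### 2.2 Random-Dot Displays

The following assumptions hold in the rest of the paper. The motion $T$ is a fixed $C^\infty$ diffeomorphism of the plane, with displacement $u(x)=Tx-x$ and Jacobian $J=|\det DT|$. The $x_i$ are independent and uniform in $\Omega=[0,1]^2$, and $y_i=Tx_i$. The true correspondence is therefore the identity. The parameters depend on $N$, and for some fixed $b>0$,

$$\sigma\le N^{-b},\qquad \frac{\Lambda}{\log\log N}\to\infty,\qquad\text{where }\Lambda=\log(N\sigma^2).\tag{5}$$

Thus the interaction is short compared with the display, but it reaches many dots. We set

$$\theta_N=\frac{\Lambda}{2\pi\lambda}.\tag{6}$$

"With high probability" means with probability tending to one as $N\to\infty$.

## 3 The Comparison with Minimal Mapping

We represent a correspondence by the measure $\gamma_a=N^{-1}\sum_i\delta_{(x_i,y_{a(i)})}$. Its continuum analogue is a *plan*: a probability measure on $\Omega\times T\Omega$ whose marginals are the laws of $x_1$ and $y_1$. For $\theta\ge0$, define

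$$c_\theta(x,y)=|y-x|^2+\theta J(x)\mathbf 1_{\{y\ne Tx\}},\qquad M_\theta=\min_{\text{plans }\gamma}\int c_\theta\,d\gamma.\tag{7}$$

The minimum exists because $c_\theta$ is lower semicontinuous. The case $\theta=0$ is minimal mapping.

THEOREM 1. *Under the assumptions of section 2.2, suppose that $\theta_N\to\theta\in[0,\infty)$. Then*

$$\Big(\frac1\lambda+\frac1N\Big)\min_aE(a)\to M_\theta\quad\text{in probability.}$$

*Moreover, any fixed weak neighborhood of the set of optimal plans for (7) contains, with high probability, the measure $\gamma_a$ of every minimizing $a$.*

Intuitively, the true field carries one frame exactly onto the other. A false field can reproduce the mean density of the second frame, but not its fluctuations on the scales between $N^{-1/2}$ and σ. Each octave of these scales adds the same amount to the data term, for a total of $\Lambda/(2\pi)$ per unit area.

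*Proof.* Write $C(v)=\min_a\sum_i|x_i+v(x_i)-y_{a(i)}|^2$. We use two estimates.

Appendix B shows that, with high probability, all fields with $\|v\|_\sigma\le N$ satisfy, uniformly,

$$\frac{\Lambda}{2\pi N}\sum_{i:\,|v(x_i)-u(x_i)|\ge\sigma}J(x_i)\le(1+o(1))\,C(v)+o(1).\tag{8}$$

Appendix C shows that, for each $\epsilon>0$, there are constants $\alpha,\beta\ge0$ with $\alpha+\theta\beta\le M_\theta+\epsilon$, an event $\mathcal E$ of high probability, and a random field $v$ such that

$$\|v\|_\sigma^2\le\alpha+o(1)\ \text{ on }\mathcal E,\qquad\mathbb E[C(v)\mathbf 1_{\mathcal E}]\le(\beta+o(1))\frac\Lambda{2\pi}.\tag{9}$$

Put $\lambda_*=\lambda N/(\lambda+N)$ and $e_N=\min E/\lambda_*$.

We begin with the lower bound. Take any sequence of displays satisfying (8) and the regularity properties of appendix A, which include $\kappa\le(1+o(1))N$. Take minimizers $(a,v)$, and a subsequence along which $\gamma_a$ converges. Its limit γ is a plan. We claim that

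$$\liminf e_N\ge\int c_\theta\,d\gamma.\tag{10}$$

For $\theta=0$ this follows from (4). For $\theta>0$ we have $\lambda_*\sim\lambda\sim\Lambda/(2\pi\theta)$, and we may assume that $e_N$ is bounded. Then $\|v\|_\sigma$ is bounded and $C(v)=O(\Lambda)=o(N)$. By (4),

$$\|v\|_\sigma^2\ge\int|y-x|^2d\gamma_a-o(1).$$

Fix $\epsilon>0$. Since $C(v)=o(N)$, all but $o(N)$ of the dots with $|y_{a(i)}-y_i|>\epsilon$ occur in the sum in (8). Therefore

$$\frac{C(v)}\lambda\ge\theta\int J(x)\mathbf 1_{\{|y-Tx|>\epsilon\}}d\gamma_a-o(1).$$

We add the last two inequalities, use lower semicontinuity, and let $\epsilon\to0$. This proves (10). By compactness, $e_N\ge M_\theta-\epsilon$ with high probability, for every $\epsilon>0$.

For the upper bound, we show that $\mathbb E[e_N\mathbf 1_{\mathcal E}]\le M_\theta+\epsilon+o(1)$. If $\theta>0$, this is immediate from (9). If $\theta=0$, use the field $tv$ with $t=N/(N+\lambda)$. Since $(1-t)^2N+\lambda t^2=\lambda_*$, the triangle inequality and (4) give

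$$\sqrt{e_N}\le\sqrt{C(v)/\lambda_*}+(1+o(1))\|v\|_\sigma.$$

Here $\Lambda=o(\lambda_*)$, so the bound follows again from (9).

Now apply Markov's inequality to $e_N-M_\theta+\epsilon$, on the part of $\mathcal E$ where it is nonnegative. We obtain $\mathbb P(e_N>M_\theta+\sqrt\epsilon)\le2\sqrt\epsilon+o(1)$. Hence $e_N\to M_\theta$ in probability. By (10), all limit points of the minimizing $\gamma_a$ are then optimal, and compactness gives the last assertion. ∎

In particular, the theory agrees with minimal mapping, on the scale of the display, as soon as $\lambda\gg\log(N\sigma^2)$.

## 4 The Threshold for Correct Correspondence

A motion is a minimal mapping when no cyclic exchange of destinations shortens it. We measure the failure of this property by

$$\Delta=\sup\frac{\sum_{j=1}^n\big(|Tz_j-z_j|^2-|Tz_{j+1}-z_j|^2\big)}{\sum_{j=1}^nJ(z_j)},\tag{11}$$

where $n\ge1$, $z_1,\dots,z_n\in\Omega$, and $z_{n+1}=z_1$. Then $0\le\Delta<\infty$. The condition $\Delta=0$ is cyclical monotonicity [12], which is the setting of [6].

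THEOREM 2. *Make the assumptions of section 2.2.*

*(i) If $\limsup\theta_N<\Delta$, there is an $\epsilon>0$ such that, with high probability, every minimizer of $E$ mismatches at least $\epsilon N$ dots.*

*(ii) If $\liminf\theta_N>\Delta$, $\lambda\ge1/N$, and $u$ vanishes outside Ω, then with high probability the true correspondence is the unique minimizer of $E$.*

*Proof.* For (i), let $\bar\theta=\limsup\theta_N$, and choose a cycle whose ratio in (11) exceeds $\bar\theta$. By continuity, its points may be taken distinct and interior to Ω. Let $R$ translate a small disc around each $z_j$ onto the equal disc around $z_{j+1}$, and fix all other points. The plan induced by $T\circ R$ shows that $M_{\bar\theta}<\int_\Omega|u|^2$.

Since $M_\theta$ is nondecreasing in θ, theorem 1, applied along subsequences, gives $e_N\le M_{\bar\theta}+o(1)$ with high probability. On the other hand, if $a$ mismatches fewer than $\epsilon N$ dots, then (4) gives

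$$E(a)/\lambda_*\ge\int_\Omega|u|^2-\epsilon\max_\Omega|u|^2-o(1).$$

For small ε, such an $a$ cannot be a minimizer.

Part (ii) needs more than theorem 1, which cannot detect a few wrong matches. Its proof is in appendix D. ∎

For a motion confined to the display with $\Delta>0$, the critical strength of smoothing is therefore

$$\lambda_c=\frac{\log(N\sigma^2)}{2\pi\Delta}.\tag{12}$$

## 5 The Vortex and a Displacement Limit

Call $T$ a *vortex* if it rotates each circle about the center of Ω through an angle depending on the radius, and this angle vanishes for radii of at least $1/2$.

COROLLARY. *Under the assumptions of section 2.2, let $T$ be a vortex, and suppose that*

$$\sqrt{\frac{\log(N\sigma^2)}{2\pi\lambda}}\to d_{\max}\in(0,\infty).$$

*The following hold with high probability. If $\max|u|<d_{\max}$, every dot is matched correctly. In general, apart from $o(N)$ dots, those with $|u(x_i)|<d_{\max}$ are matched within $o(1)$ of their true destinations, and those with $|u(x_i)|>d_{\max}$ are matched within $o(1)$ of their starting points.*

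*Proof.* Here $J=1$, so $\Delta\le\max|u|^2$. Take $z_{j+1}=T^{-1}z_j$, for $j<n$, on the fastest circle. Letting $n\to\infty$ gives $\Delta=\max|u|^2$, and theorem 2 gives the first assertion.

Next, with $\theta=d_{\max}^2$, we have $c_\theta(x,y)\ge\min(|u(x)|^2,\theta)$. Equality is attained by the plan that rotates the slow circles and fixes the others. Every optimal plan therefore attains equality almost everywhere. This forces $y=Tx$ where $|u|^2<\theta$, and $y=x$ where $|u|^2>\theta$. Now apply theorem 1. ∎

The theory thus tracks the slow rings of a vortex and treats the fast rings as stationary.

## 6 Discussion

In dense displays, the two parameters of the motion coherence theory act through the single combination (6). Increasing λ and decreasing σ both lower the fee for false motion. Minimal mapping is what remains when the fee vanishes.

The corollary resembles the displacement limit of random-dot psychophysics [13], but we make no claim of a quantitative fit. The measured limit falls with dot density [14], whereas ours rises slowly if λ and σ are held fixed. Agreement would require the parameters to adapt to the display, a possibility raised in [2].

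Our results concern global minimizers and do not supply an algorithm for finding them. They do not cover noise, a range σ comparable to the display, or exact recovery at $\theta=\Delta$. Exact recovery is proved only for motions that vanish outside the display. Theorem 1 and theorem 2(i) do not need this restriction.

## Appendix A

This appendix collects notation and elementary estimates. Throughout, $N$ is large. The letter $K$ denotes constants that depend only on fixed objects, such as $T$, $b$, and ε. Let $p=1/(J\circ T^{-1})$. On $T\Omega$ this is the density of the $y_i$.

Put $L=\exp\sqrt{\Lambda\log\log N}$. By (5), for every fixed $k$,

$$(\log N)^k=o(L),\qquad L^k=o(N\sigma^2),\qquad L^k\sigma\to0,\qquad\log L=o(\Lambda).\tag{A1}$$

We use three lengths $\delta\ll\ell\ll\tau$ below σ:

$$\delta=L^{-1}N^{-1/2},\qquad\ell=L^3N^{-1/2},\qquad\tau=L^{-6}\sigma.\tag{A2}$$

Partition Ω into equal square *cells* with side between $\sigma/2$ and σ. By Bernstein's inequality and union bounds, the following *regularity properties* hold with high probability:

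- Uniformly over the cells $Q$, the number of $x_i$ in $Q$ is $(1+o(1))N|Q|$.
- Every disc of radius $3\ell$ contains at most $KN\ell^2$ of the $y_i$.
- Every disc of radius $N^{-1/2}$ contains at most $L/2$ of the $y_i$.
- The dots are distinct, and $\kappa\le\max_i\sum_jG_{ij}\le(1+o(1))N$.

Fix a smooth nonincreasing function ζ, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. For $s\le t$, define

$$\Gamma_{s,t}(z)=\frac1{2\pi}\int_{|z|}^\infty\big[\zeta(r/t)-\zeta(r/s)\big]\frac{dr}r,\qquad\phi_s(z)=-\frac{\zeta'(|z|/s)}{2\pi s|z|}.\tag{A3}$$

Then $\phi_s$ is a smooth probability density supported in $|z|\le s$. The function $\Gamma_{s,t}$ is smooth, supported in $|z|\le t$, and constant for $|z|\le s/2$. Its derivatives of order $k=1,2,3$ are bounded by $K|z|^{-k}$. Since the bracket in (A3) lies in $[0,1]$, direct calculation gives

$$-\operatorname{div}\nabla\Gamma_{s,t}=\phi_s-\phi_t,\qquad\int|\nabla\Gamma_{s,t}|^2\le\Gamma_{s,t}(0)=\frac1{2\pi}\log\frac ts.\tag{A4}$$

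LEMMA. *Consider at most $N$ independent pairs $(z_j,\omega_j)$ of points and weights, with $|\omega_j|\le K$, and with $|z_j|\le K$ whenever $\omega_j\ne0$. Suppose that every square of side $\ell$ contains, in expectation, at most $KLN\ell^2$ points of nonzero weight. For a kernel $k$, put*

$$[k]=\frac1N\sum_j\big(\omega_jk(\cdot-z_j)-\mathbb E\,\omega_jk(\cdot-z_j)\big).$$

*Let $\ell\le s\le t\le1$. With probability at least $1-N^{-10}$, the supremum norms of $[\Gamma_{s,t}]$, its gradient, its Hessian, and $[\phi_s]$ are at most $LN^{-1/2}$ times $t$, $1$, $1/s$, and $1/s$, respectively.*

*Proof.* Fix a point, and sum the kernel bounds over a grid of side $\ell$. The four variances are at most $KLN^{-1}\log^2N$ times $t^2,1,s^{-2},s^{-2}$. The summands are at most $KN^{-1}\log N$ times $1,s^{-1},s^{-2},s^{-2}$. By Bernstein's inequality, half of a stated bound is exceeded with probability at most $K\exp(-L/(K\log^2N))$. The four functions have bounded supports and Lipschitz constants at most $N^2$. A union bound over a grid of mesh $N^{-5}$ completes the proof. ∎

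## Appendix B

We now prove (8), in a stronger form that is also needed in appendix D.

First we reduce to finitely many fields. By (2) and the Cauchy–Schwarz inequality, each derivative of $v$ of order $k$ is bounded by $\|v\|_\sigma\sigma^{-k-1}\sqrt{2^kk!}$. If $\|v\|_\sigma\le N$, the Taylor polynomial of degree $\lfloor\log N\rfloor$ at the center of a cell therefore approximates $v$ and its gradient on that cell to within $N^{-11}$. For $u$, a polynomial of fixed degree does the same, because $\sigma\le N^{-b}$.

Let $\mathcal H$ be the set of fields on Ω which, on each cell, are polynomials of degree at most $\log N$ in $(x-\text{center})/\sigma$, with coefficients in $N^{-12}\mathbb Z\cap[-N^2,N^2]$. There are at most $e^{K\log^3N}$ choices per cell. Rounding the coefficients shows that, whenever $\|v\|_\sigma\le N$, some $h\in\mathcal H$ is within $N^{-10}$ of $v-u$ in the $C^1$ norm on every cell.

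For $h\in\mathcal H$, put

$$S=T+h,\qquad B=\{x\in\Omega:|h(x)|\ge2\tau\},\qquad C=\min_a\sum_i|Sx_i-y_{a(i)}|^2.$$

PROPOSITION. *Fix a bounded Lipschitz function ψ on the plane. With high probability, uniformly over $h\in\mathcal H$,*

$$\frac\Lambda{2\pi}\max\Big\{\int_BJ,\ \frac1N\sum_{x_i\in B}J(x_i)\Big\}\le(1+o(1))\,C,\tag{A5}$$

$$\Big|\int_B(\psi\circ S-\psi\circ T)\Big|+\int_{\Omega\setminus B}|h|\le\frac CL+L\sqrt{\frac CN}.\tag{A6}$$

If $h$ approximates $v-u$, then $|\sqrt C-\sqrt{C(v)}|\le N^{-9}$, and $B$ contains every point of Ω where $|v-u|\ge\sigma$. So (A5) implies (8).

*Proof.* We assume the regularity properties. Let $a$ attain $C$, and write $r_i=Sx_i-y_{a(i)}$.

*Step 1: a crude bound for each cell.* Fix a cell $Q$ and the polynomial $h$ on it, and let $\|h\|_Q=\sup_Q|h|$. Markov's inequality for polynomials gives

$$\|\nabla h\|_Q\le K\sigma^{-1}(\log N)^2\|h\|_Q.\tag{A7}$$

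Hence $|h|\ge\|h\|_Q/2$ on a square $Q'\subset Q$ of area at least $\sigma^2/(K\log^4N)$.

Call an ordered pair $(i,j)$, with $i\ne j$, *close* if $x_i\in Q'$ and $|Sx_i-y_j|<\delta$. This has probability at most $K|Q'|\delta^2$, and pairs with disjoint indices are independent. For $k=\lceil N|Q'|/12\rceil$, the probability that there are $k$ disjoint close pairs is at most

$$\frac{(KN^2|Q'|\delta^2)^k}{k!}\le(KL^{-2})^k\le e^{-k}.$$

Also, $Q'$ contains at least $N|Q'|/2$ dots, except with probability $e^{-N|Q'|/8}$. Since $k\ge L$, we can exclude these failures for all cells and all polynomials at once.

Each pair $(i,a(i))$ shares an index with at most two other such pairs. Thus at most $3(k-1)\le N|Q'|/4$ of them are close. The remaining dots of $Q'$, at least $N|Q'|/4$ in number, have $|r_i|\ge\min(\|h\|_Q/2,\delta)$. Summing over the cells gives

$$C\ge\frac{N\sigma^2}L\sum_Q\min(\|h\|_Q,\delta)^2.\tag{A8}$$

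In particular, at most $L^3C/\sigma^2$ cells have $\|h\|_Q\ge\delta$. Applying Cauchy–Schwarz to the other cells, we find

$$\sum_Q\sigma^2\min(\|h\|_Q,2\tau)\le2\tau L^3C+K\sqrt{LC/N}.\tag{A9}$$

Up to a constant, this bounds both $\int_{\Omega\setminus B}|h|$ and $N^{-1}\sum_{x_i\notin B}|h(x_i)|$. The proposition follows if $B$ is empty. Otherwise, let $A$ be the union of the $n\ge1$ cells that meet $B$. Then

$$n\sigma^2\le L^3C.\tag{A10}$$

*Step 2: localization.* Let $A^+$ be the union of the cells $Q$ with $\operatorname{dist}(TQ,TA)\le2\sigma$. There are at most $Kn$ of them. We call $(A,h|_{A^+})$ the *pattern* of $h$. There are at most $e^{nL}$ patterns with a given $n$. An event that fails with probability at most $Ke^{-2nL}$ for each pattern therefore holds, with high probability, for all patterns.

Fix a pattern. It determines $B$ and the function

$$\chi(y)=\frac1{p(y)}\Big(1-\frac{\operatorname{dist}(y,TA)}\sigma\Big)_+.$$

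This function is $K/\sigma$-Lipschitz, and $\chi\circ T=J$ on $A$. Tile the plane by squares $q$ of side $\ell$, and call $q$ *heavy* if $|B\cap S^{-1}q|>L\ell^2$. Let $H$ be the part of $B$ that $S$ maps into heavy squares. It too is determined by the pattern.

Condition on the index set $I=\{i:x_i\in A^+\}$, and put $m=|I|$ and $\rho=m/|A^+|$. The dots indexed by $I$ are then independent and uniform in $A^+$. On regular displays $\rho=(1+o(1))N$, so we need only consider index sets with $N/2\le\rho\le2N$. In particular, $m\le KNn\sigma^2$.

Let $F$ be a function on $A^+$, bounded by $K$ and determined by the pattern. Hoeffding's inequality gives, except with conditional probability $2e^{-2nL}$,

$$\Big|\frac1\rho\sum_{i\in I}F(x_i)-\int_{A^+}F\Big|\le\frac{K\sqrt{mnL}}N\le n\sigma^2L^{-5}.\tag{A11}$$

We apply this to $\mathbf 1_H$, $\mathbf 1_BJ$, $\mathbf 1_B(\chi\circ S-\chi\circ T)$, and $\mathbf 1_B(\psi\circ S-\psi\circ T)$. By (A10), each error is at most $C/L^2$. There are three consequences.

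First, since $a$ is a permutation,

$$\Big|\sum_i[\psi(Sx_i)-\psi(y_i)]\Big|\le K\sum_i|r_i|\le K\sqrt{NC}.$$

Remove the terms with $x_i\notin B$ by (A9), and apply (A11). This proves (A6).

Second, there are at most $|H|/(L\ell^2)$ heavy squares, so at most $KN|H|/L$ of the $y_j$ lie within $\ell$ of them. At most $C/\ell^2$ dots have $|r_i|\ge\ell$. Counting the dots in $H$ gives

$$\rho\,(|H|-C/L^2)\le KN|H|/L+NC/L^6.$$

Third, $\chi\ge0$, and $\chi(y_j)=0$ for $j\notin I$. Therefore

$$\sum_i[\chi(y_i)-\chi(Sx_i)]\le\frac K\sigma\sum_{i:\,a(i)\in I}|r_i|\le\frac K\sigma\sqrt{mC}.$$

The terms on the left with $x_i\notin B$ vanish unless $i\in I$, and their absolute values total at most $Km\tau/\sigma$. We divide by ρ and use $m\le KNL^3C$ and (A11). The second and third consequences become

$$|H|\le\frac{KC}{L^2},\qquad\int_B\chi\circ S\ge\int_BJ-\frac{KC}{L^2}.\tag{A12}$$

*Step 3: a test function.* Call a smooth function $f$ *admissible* if it is supported within $\sigma+\tau$ of $TA$ and

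$$|f|\le4L\tau N^{-1/2},\qquad|\nabla f|\le4LN^{-1/2},\qquad\|\operatorname{Hess}f\|\le4L^{-2}.$$

Put $\Phi_f(x)=2f(Sx)-2f(Tx)-|\nabla f(Tx)|^2$. For admissible $f$, this vanishes on $\Omega\setminus A^+$ and is bounded by $KL\tau N^{-1/2}$. Taylor's formula gives

$$2f(z)-2f(y)-|\nabla f(y)|^2\le(1+4L^{-2})|z-y|^2.$$

We sum this over the pairs $(z,y)=(Sx_i,y_{a(i)})$. For every admissible $f$, and every $h$ with the given pattern,

$$\sum_{i\in I}\Phi_f(x_i)\le(1+4L^{-2})\,C.\tag{A13}$$

To construct $f$, let $\Gamma=\Gamma_{\ell,\tau}$ and $B'=B\setminus H$, and define

$$g_x=\mathbf 1_{B'}(x)\big[\chi(Sx)\Gamma(\cdot-Sx)-\chi(Tx)\Gamma(\cdot-Tx)\big],\qquad f=\frac1\rho\sum_{i\in I}(g_{x_i}-\bar g),$$

where $\bar g$ is the average of $g_x$ over $x\in A^+$. Because $H$ has been removed, the lemma applies to both parts of $f$. So $f$ is admissible except with conditional probability $2N^{-10}$.

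Let $V=\Gamma(0)\int_{B'}(\chi\circ S+\chi\circ T)$. For $x\in B'$, the two bumps in $g_x$ do not overlap. Also $|A^+|\,\|\bar g\|_\infty\le KL\tau^2\log N$. Terms involving two different dots have mean zero, so

$$\mathbb E\sum_{i\in I}[f(Sx_i)-f(Tx_i)]\ge V-KL\tau^2\log N.$$

Next, expand $|\nabla f(Tx_i)|^2$ and condition on $x_i$. The cross terms have mean zero. We bound the term from $x_i$ itself by $K/(\rho\ell)^2$, and the other variances by second moments. Using (A4) and $\chi p\le1$,

$$\mathbb E\sum_{i\in I}|\nabla f(Tx_i)|^2\le\int_{B'}\!\int|\nabla g_x(y)|^2p(y)\,dy\,dx+\frac{Km}{\rho^2\ell^2}\le(1+K\tau)V+Kn\sigma^2L^{-6}.$$

Since $V\le Kn\sigma^2\log N$, the variable $X=\sum_{i\in I}\Phi_f(x_i)$ has mean at least $V-n\sigma^2L^{-5}$.

We always have $|f|\le K\log N$ and $|\nabla f|\le K/\ell$, so $|X|\le N^2$. It follows that $X\ge\mathbb EX-1/N$ with probability at least $N^{-4}$. Let $\mathcal G\subset(A^+)^m$ be the set of configurations for which $f$ is admissible and $X\ge V-2n\sigma^2L^{-5}$. We have shown that $\mathbb P(\mathcal G)\ge N^{-5}$.

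*Step 4: passing to all patterns.* Let $d$ be the least number of dots that must be changed to reach $\mathcal G$. Changing one dot changes $d$ by at most one. By the bounded differences inequality [15], each tail of $d-\mathbb Ed$ beyond $t$ has probability at most $e^{-2t^2/m}$. The lower tail and $\mathbb P(\mathcal G)\ge N^{-5}$ give $\mathbb Ed\le\sqrt{mL}$. The upper tail then gives $d\le2\sqrt{mnL}$, except with probability $e^{-2nL}$.

On this event, take the admissible function $f$ of a nearest configuration in $\mathcal G$, and evaluate $\Phi_f$ at the actual dots. We obtain

$$\sum_{i\in I}\Phi_f(x_i)\ge V-2n\sigma^2L^{-5}-KL\tau N^{-1/2}\sqrt{mnL}\ge V-n\sigma^2L^{-4}.$$

By (A10) and (A13), $V\le(1+o(1))C$ for all $h$ at once. By (A12),

$$V\ge2\Gamma(0)\int_BJ-\frac{KC\log N}{L^2},\qquad2\Gamma(0)=\frac{\Lambda-18\log L}{2\pi}.$$

This proves (A5) for the integral. The bound for the sum follows from (A11). ∎

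## Appendix C

Here we construct the field in (9). We write $W_2$ for the quadratic transport distance. For two sets of $N$ equal atoms, $NW_2^2$ is the least total squared length of a matching, by Birkhoff's theorem.

*Step 1: replacing a plan by a smooth map.* This is a standard approximation (compare [16]). Divide Ω into $k^2$ equal squares $q_j$ with centers $z_j$. If γ is an optimal plan, the matrix $k^2\gamma(q_j\times Tq_{j'})$ is doubly stochastic. On $q_j\times Tq_{j'}$,

$$|Tz_{j'}-z_j|^2+\theta J(z_j)\mathbf 1_{\{j\ne j'\}}\le c_\theta+K/k.$$

By Birkhoff's theorem, some map $R_0$ that permutes the squares by translations satisfies $\int_\Omega c_\theta(x,TR_0x)\,dx\le M_\theta+K/k$.

The map $R_0$ is a product of exchanges of adjacent squares, and each exchange is a product of three half-turns of rectangles. To smooth a half-turn, center the rectangle at the origin and choose a smooth norm whose unit ball lies inside it and nearly fills it. The Hamiltonian flow of the squared norm has the same period on all its orbits, and at half that period it equals $x\mapsto-x$. Slow this flow smoothly to rest on the orbits near the boundary of the ball. The result is an area-preserving diffeomorphism that agrees with the half-turn outside a set of arbitrarily small area.

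Composing these maps gives a smooth area-preserving diffeomorphism $R$, equal to the identity near $\partial\Omega$ and outside Ω, and equal to $R_0$ on nearly all of Ω. Put $S=T\circ R$ and $U=\{x:Rx\ne x\}$. Extend $Sx-x$ from Ω to a smooth field $v_0$ supported in a small neighborhood of Ω. With $k$ large and the exceptional sets small,

$$\alpha=\int|v_0|^2\quad\text{and}\quad\beta=\int_UJ$$

satisfy $\alpha+\theta\beta\le M_\theta+\epsilon$. All these objects are now fixed.

*Step 2: smoothing the dots.* Let $\mu_N$ and $\nu_N$ be the empirical measures of the $Sx_i$ and of the $y_i$. Each is the empirical measure of an independent sample from the density $p$ on $T\Omega$. Put $\mu=\phi_\ell*\mu_N$ and $\nu=\phi_\ell*\nu_N$. By the lemma, with high probability,

$$|\mu-p|+|\nu-p|\le KL^{-2}\tag{A14}$$

at all points at distance at least $\ell$ from the complement of $T\Omega$. Let $\mathcal E$ be the event that the display is regular and that (A14) and (A16) below hold. We claim that

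$$\mathbb E\big[N\big(W_2^2(\mu_N,\mu)+W_2^2(\nu_N,\nu)\big)\mathbf 1_{\mathcal E}\big]\le K\log L=o(\Lambda).\tag{A15}$$

(An estimate of this kind for heat kernels is due to Ambrosio and Glaudo [17].)

It suffices to treat ν. Call $y_i$ *inner* if its distance from the complement of $T\Omega$ is at least $2\ell$. Obtain $\nu'$ from ν by replacing $\phi_\ell$ with $\phi_{N^{-1/2}}$ at the inner dots. The expected number of other dots is at most $KN\ell$, so $\mathbb E\,NW_2^2(\nu_N,\nu')\le1+KN\ell^3\le K$.

The field $j=-N^{-1}\sum_{\text{inner}}\nabla\Gamma_{N^{-1/2},\ell}(\cdot-y_i)$ has divergence $\nu'-\nu$. The Benamou–Brenier formula [18] bounds $W_2^2$ by the kinetic energy of any solution of the continuity equation joining the two measures. We use the path $(1-t^2)\nu'+t^2\nu$ with flux $2tj$ (compare [19]). On $\mathcal E$ this gives

$$W_2^2(\nu',\nu)\le4\int\frac{|j|^2}\nu\le K\int|j|^2.$$

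By (A4), $N\int\operatorname{Var}j\le K\log L$. Moreover, $|\mathbb Ej|\le K\ell$ everywhere. Since the kernel is odd, $|\mathbb Ej|\le K\ell^2$ outside a boundary strip of area $K\ell$. Hence $N\int|\mathbb Ej|^2\le KN\ell^3\to0$, and (A15) follows.

*Step 3: separating the scales.* Choose a closed square $\Omega'$ in the interior of Ω that contains $U$, and let $x_0$ be its center. Fix $r_0\in(0,1)$ so that the $2r_0$-neighborhood of $T\Omega'$ lies in $T\Omega$. Put $s=L^2\sigma$ and $w_x(t)=T(x_0+t(x-x_0))$. Define the vector fields

$$Z_x=-\nabla\Gamma_{\ell,s}(\cdot-Tx),\qquad Z_x'=-\nabla\Gamma_{s,r_0}(\cdot-Tx)-\int_0^1\dot w_x(t)\,\phi_{r_0}(\cdot-w_x(t))\,dt.$$

Their sum has divergence $\phi_\ell(\cdot-Tx)-\phi_{r_0}(\cdot-Tx_0)$. Let

$$F_1=\frac1N\sum_i(Z_{Rx_i}-Z_{x_i}),\qquad F_2=\frac1N\sum_i(Z'_{Rx_i}-Z'_{x_i}),\qquad F=F_1+F_2.$$

Then $\operatorname{div}F=\mu-\nu$. The summands have mean zero and are supported within $r_0$ of $T\Omega'$. We apply the lemma to the Γ terms, and Hoeffding's inequality on a fine grid to the uniformly smooth integral terms. With high probability,

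$$|F_1|+|F_2|\le KLN^{-1/2},\qquad|\nabla F|\le KL^{-2},\qquad|\nabla F_2|\le\frac{KL}{s\sqrt N}.\tag{A16}$$

Following [10], let Θ be the time-one flow of $F/((1-t)\mu+t\nu)$. By the continuity equation, Θ carries μ to ν. Each trajectory has length at most $KLN^{-1/2}$, so (A14) and (A16) give

$$|\Theta y-y-F(y)/p(y)|\le KN^{-1/2}.$$

The map $\Xi y=y+F_2(y)/p(y)$ is 2-Lipschitz. The triangle inequality gives, on $\mathcal E$,

$$W_2(\Xi_\#\mu_N,\nu_N)\le2W_2(\mu_N,\mu)+W_2(\nu,\nu_N)+KN^{-1/2}+(1+o(1))\Big(\int\frac{|F_1|^2}p\Big)^{1/2}.\tag{A17}$$

The supports of $Z_{Rx}$ and $Z_x$ are disjoint for all $x\in U$ outside a set of area $o(1)$. Also $\Gamma_{\ell,s}(0)\le\Lambda/(4\pi)$ and $RU=U$. By independence and (A4),

$$N\,\mathbb E\int\frac{|F_1|^2}p=\int_U\!\int\frac{|Z_{Rx}-Z_x|^2}p\,dy\,dx\le\frac\Lambda{4\pi}\Big(\int_U(J\circ R+J)+o(1)\Big)=(\beta+o(1))\frac\Lambda{2\pi}.\tag{A18}$$

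*Step 4: the velocity field.* Put $v_1=(F_2/p)\circ S$, so that $x+v_0(x)+v_1(x)=\Xi Sx$ on Ω. Let η be the kernel with Fourier transform $\zeta(\sigma|\xi|)$, and take $v=\eta*(v_0+v_1)$.

We have $|\eta*v_0-v_0|=O(\sigma^k)$ for every $k$. By (A16), $|\eta*v_1-v_1|\le K\sigma\|\nabla v_1\|_\infty\le KN^{-1/2}$. Thus

$$\sqrt{C(v)}\le\sqrt N\,W_2(\Xi_\#\mu_N,\nu_N)+K.$$

Now (A15), (A17), (A18), and Minkowski's inequality prove the second part of (9). For the first part, dominated convergence in (2) gives $\|\eta*v_0\|_\sigma^2\to\alpha$, while $\|\eta*v_1\|_\sigma\le K\|v_1\|_{L^2}\le KLN^{-1/2}$ on $\mathcal E$. ∎

## Appendix D

This appendix proves theorem 2(ii). Here $T\Omega=\Omega$ and $1/N\le\lambda\le K\Lambda$. Fix $\epsilon>0$ such that $\Delta+\epsilon\le(1-\epsilon)\theta_N$ for large $N$.

*Step 1: a potential.* We adapt Rockafellar's construction [12]. By (11), the function

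$$\omega(x,x')=|Tx'-x|^2-|u(x)|^2+\Delta J(x)$$

has a nonnegative sum around every cycle in Ω. Let $\varphi(x')$ be the infimum of its sums over all finite chains in Ω that have at least one step and end at $x'$. Closing a chain into a cycle shows that φ is bounded below. It is Lipschitz, and $\varphi(x')\le\varphi(x)+\omega(x,x')$.

Put $\psi=\varphi\circ T^{-1}$ on Ω. Extend ψ to the plane by composing it with the nearest-point projection onto Ω, which does not increase distances to points of Ω. Then ψ is bounded and Lipschitz, and

$$|y-x|^2-|u(x)|^2\ge\psi(y)-\psi(Tx)-\Delta J(x)\qquad(x\in\Omega,\ y\in\mathbb R^2).\tag{A19}$$

From now on, the display is regular and satisfies (A5), (A6), and (A8) with this ψ.

*Step 2: the minimizing field is nearly exact.* Let $(a,v)$ minimize (1). Put $q(w)=\sum_{m=1}^kc_m\int|D^mw|^2$, where $k$ is a large constant depending on $b$. We compare with the true correspondence and the field $\eta*u$, with η as in appendix C. The data term of this competitor is at most $N^{-20}$. Expanding the exponential in (2) on $|\xi|\le1/\sigma$ gives

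$$\|\eta*u\|_\sigma^2\le\int_\Omega|u|^2+q(u)+N^{-20}.$$

In particular, $\|v\|_\sigma\le K$ and $C(v)\le K\Lambda$.

By convexity, $q(v)\ge q(u)+2\int z\cdot(v-u)$, where $z=\sum_{m=1}^kc_m(-\nabla^2)^mu$. The field $z$ is supported in Ω and is $O(\sigma^2)$. Also $\|v\|_\sigma^2\ge\int_\Omega|v|^2+q(v)$. Approximate $v-u$ by $h\in\mathcal H$, and use the notation $S,B,C$ of appendix B. The comparison of energies becomes

$$C+\lambda\int_\Omega\big(|Sx-x|^2-|u|^2-K\sigma^2|h|\big)\,dx\le N^{-8}.\tag{A20}$$

Outside $B$, the integrand is at least $-K|h|$. On $B$, it is at least

$$\psi(Sx)-\psi(Tx)-(\Delta+\epsilon)J(x).$$

Indeed, when $|h|$ exceeds a suitable constant, the integrand exceeds $2\sup|\psi|$. When $|h|$ is below that constant, the bound follows from (A19), because $\sigma\to0$.

Inserting (A5) and (A6) into (A20), we obtain

$$C\le(1-\epsilon+o(1))\,C+K\Lambda\Big(\frac CL+L\sqrt{\frac CN}\Big)+N^{-8}.$$

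Hence $C\le L^3/N$. By (A8), $\min(\|h\|_Q,\delta)\le L^2/(N\sigma)$ on every cell. The right side is less than δ, so it bounds $\|h\|_Q$ itself. By (A7) and (A1), the error $w=v-u$ satisfies

$$|w|\le L^{-2}N^{-1/2},\qquad|\nabla w|\le L^{-2}\qquad\text{on }\Omega.\tag{A21}$$

*Step 3: no cycle survives.* Suppose that $a$ has a cycle of $n\ge2$ dots. Let $P=\sum|y_i-y_{a(i)}|>0$, with all sums taken over this cycle. If we keep $v$ and replace the cycle by the true matches, the energy decreases by

$$\sum|y_i-y_{a(i)}|^2+2\sum w(x_i)\cdot(y_i-y_{a(i)}).\tag{A22}$$

The first term is at least $P^2/n$.

Suppose that $n\le L$. The steps of the cycle sum to zero, so we may subtract a constant from $w$ in the second term. By (A21), $w$ varies by at most $KL^{-2}P$ over the cycle. The second term is thus at most $KL^{-2}P^2<P^2/n$ in absolute value.

Suppose instead that $n>L$. Any $\lfloor L\rfloor$ consecutive steps visit more than $L/2$ distinct dots, so by regularity their total length is at least $N^{-1/2}$. Averaging around the cycle gives $P/n\ge L^{-1}N^{-1/2}$. By (A21), the second term is at most $2PL^{-2}N^{-1/2}<P^2/n$ in absolute value.

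In both cases (A22) is positive, which contradicts minimality. Hence $a$ is the identity. ∎
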